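\documentclass{amsart}
\usepackage{amsmath,amssymb,mathrsfs,mathtools}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\Z{{\mathbb{Z}}}
\def\R{{\mathbb{R}}}
\def\C{{\mathbb{C}}}
\def\N{{\mathbb{N}}}
\def\E{{\mathbb{E}}}
\def\M{{\mathbf{M}}}
\def\x{{\mathbf{x}}}
\def\y{{\mathbf{y}}}
\def\z{{\mathbf{z}}}
\def\w{{\mathbf{w}}}
\def\e{{\mathbf{e}}}
\def\ii{{\mathbf{i}}}
\def\al{{\boldsymbol{\alpha}}}
\def\be{{\boldsymbol{\beta}}}
\def\ga{{\boldsymbol{\gamma}}}
\def\et{{\boldsymbol{\eta}}}
\def\A{{\mathscr{A}}}
\def\CC{{\mathscr{C}}}
\def\PP{{\mathcal{P}}}
\def\BB{{\mathcal{B}}}
\def\ts{{\mathrm{ts}}}
\def\csts{{\textrm{\upshape cs-ts}}}
\DeclareMathOperator{\supp}{supp}
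\DeclareMathOperator{\wt}{wt}

\begin{document}

\title[Term Sparsity with Arbitrary Chordal Extensions]{Convergence of the Complex TSSOS Hierarchy with Arbitrary Chordal Extensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Wang and Magron proved that the complex TSSOS hierarchy recovers the bounds of the dense moment-HSOS hierarchy if the maximal chordal extension is used. We prove that, under the usual sphere constraint, it converges to the global optimum for \emph{every} choice of chordal extensions. At relaxation order $d$ and sparse order $k$ the error is $O(\min\{d,k\}^{-\min\{\theta,1/2\}})$, where $\theta$ is a {\L}ojasiewicz exponent, and it is $O(1/\min\{d,k\})$ for generic right-hand sides. The exponents $1/2$ and $1$ are optimal. With correlative sparsity, convergence can fail, but one redundant linear constraint per variable clique restores it. For real problems in $n$ variables with a ball constraint, every choice of chordal extensions recovers the dense bound exactly at each order $d\ge n$.
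\end{abstract}

\maketitle

\section{Introduction}
Our subject is the complex polynomial optimization problem (CPOP)
\begin{equation}\label{cpop}
(\mathrm{Q}):\quad f_{\min}\coloneqq
\begin{cases}
\inf_{\z\in\C^n}&f(\z,\bar\z)\\
\textrm{s.t.}&g_j(\z,\bar\z)\ge0,\quad j=1,\ldots,m,
\end{cases}
\end{equation}
in which $f,g_1,\ldots,g_m$ are nonzero real-valued polynomials. An equality constraint is counted as two opposite inequalities.

Josz and Molzahn \cite{JM} adapted Lasserre's hierarchy \cite{Las} to \eqref{cpop} by using Hermitian sums of squares (HSOS). Their lower bounds $\rho_d$ tend to $f_{\min}$ when one of the constraints defines a sphere, by a theorem of D'Angelo and Putinar \cite{DP}. To reduce the cost of these relaxations, Wang and Magron \cite{WM} introduced a complex version of the TSSOS hierarchy \cite{TSSOS,CTSSOS}. It imposes positivity only on the cliques of certain graphs. These are obtained by $k$ rounds of support extension and chordal extension, and the resulting bound is denoted by $\rho^{\ts}_{d,k}$.

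The convergence theorem of \cite[Theorem 3.7]{WM} says that $\rho^{\ts}_{d,k}=\rho_d$ for large $k$, provided that each chordal extension is \emph{maximal}, that is, turns every connected component into a clique. Smaller extensions can give much cheaper relaxations, but to our knowledge no general convergence theorem covers them. In the real case this was pointed out in \cite{CTSSOS}, with an unconstrained example in which the dense bound is never reached. The absence of a guarantee is noted again in the recent paper \cite[Section 1.2]{BS}. We remove the maximality hypothesis and determine what is lost by doing so.

{\bf Contribution.} There are three groups of results.
\begin{enumerate}
\item[1)] With a sphere constraint, $\rho^{\ts}_{d,k}\to f_{\min}$ as $d,k\to\infty$, at a polynomial rate that is uniform over all choices of chordal extensions (Theorem \ref{main}).
\item[2)] The rate is optimal in the generic case, and also when the {\L}ojasiewicz exponent is at least $1/2$. We exhibit a CPOP whose dense error is $O(1/d)$ but whose sparse error is at least of order $1/\sqrt d$ for every $k$ (Theorem \ref{lower}). Hence the equality $\rho^{\ts}_{d,k}=\rho_d$ itself does not extend to all chordal extensions.
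\item[3)] The CS-TSSOS hierarchy, which also uses correlative sparsity, need not converge with small extensions. It does after a simple modification of the input (Theorem \ref{cs}). The real TSSOS hierarchy with a ball constraint reaches the dense bound for all extensions once $d\ge n$ (Theorem \ref{real}).
\end{enumerate}

The closest results that we know concern fixed graphs. Fawzi, Saunderson and Parrilo \cite{FSP} obtain certificates on a finite abelian group from any chordal cover of a Cayley graph. Bakonyi and Timotin \cite{BT} extend positive definite functions from chordal subsets of amenable groups. Zheng and Fantuzzi \cite{ZF} decompose polynomial matrix inequalities along chordal patterns. From \cite{FSP} we take the idea of looking for a Gram matrix with no new frequencies. Our analytic tools are the polynomial kernel method \cite{FF} and the conditioning argument behind quantum de Finetti theorems \cite{CKMR,BBFS}. We prove the versions that we need, and do not count rates for the dense hierarchy among our contributions. For {\L}ojasiewicz exponents below $1/2$, our upper and lower bounds do not match.

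Section \ref{prelim} fixes the notation. The convergence theorems are in Section \ref{conv} and the lower bounds are in Section \ref{sharp}. Section \ref{realsec} treats real problems, and Section \ref{concl} concludes.

\section{Notation and preliminaries}\label{prelim}
Write $[n]=\{1,\ldots,n\}$, $|\be|=\sum_i\beta_i$ and $\N^n_d=\{\be\in\N^n:|\be|\le d\}$. The unit vectors are $\e_i$ and the imaginary unit is $\ii$. For a real number or vector $u$, let $u^\pm=\max\{\pm u,0\}$, taken coordinatewise.

The support of $p=\sum p_{\be,\ga}\z^\be\bar\z^\ga$ is $\supp(p)=\{(\be,\ga):p_{\be,\ga}\ne0\}$. The \emph{weight} of a pair is $\wt(\be,\ga)=\be-\ga$, and we put $W(p)=\wt(\supp(p))$. Let $\PP_r$ be the space of polynomials supported in $\N^n_r\times\N^n_r$. For $D\subseteq\Z^n$, let $\PP_r(D)=\{p\in\PP_r:W(p)\subseteq D\}$.

Real-valued polynomials are called Hermitian, and they satisfy $W(p)=-W(p)$. An HSOS is a sum of squared moduli of polynomials in $\z$ alone. Equivalently, its coefficient matrix $(p_{\be,\ga})$ is positive semidefinite (PSD).

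\subsection{The dense complex hierarchy}
Put $g_0=1$. Let $d_j$ be the least $r$ with $g_j\in\PP_r$, and let $d_{\min}$ be the least $r$ with $f,g_1,\ldots,g_m\in\PP_r$. A sequence $\y$ with $y_{\be,\ga}=\bar y_{\ga,\be}$ defines the functional $L_\y(\z^\be\bar\z^\ga)=y_{\be,\ga}$ and the matrices $\M_r(g\y)=(L_\y(g\z^\be\bar\z^\ga))_{\be,\ga\in\N^n_r}$. For $d\ge d_{\min}$, the dense bound is
\[
\rho_d\coloneqq\inf\{L_\y(f):y_{\mathbf0,\mathbf0}=1,\ \M_{d-d_j}(g_j\y)\succeq0\text{ for }0\le j\le m\}.
\]

\noindent{\bf Sphere Assumption.} CPOP \eqref{cpop} is feasible, and $g_1=-g_2=R^2-\|\z\|^2$ for some $R>0$.
\smallskip

Any problem with a nonempty bounded feasible set can be given this form with one slack variable. Rescaling $\z$ changes neither supports nor bounds, so in proofs we may take $R=1$. Let $S$ be the sphere, and let $\omega(\z)=\max_jg_j(\z)^-$ be the constraint violation. The {\L}ojasiewicz inequality \cite[Corollary 2.6.7]{BCR}, applied to the continuous semialgebraic functions $(f_{\min}-f)^+$ and $\omega$ on $S$, gives $c>0$ and $\theta\in(0,1]$ with
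\begin{equation}\label{loj}
f\ge f_{\min}-c\,\omega^\theta\quad\text{on }S.
\end{equation}

For $u=(u_3,\ldots,u_m)$, let $\Phi(u)=\inf\{f(\z):\z\in S,\ g_j(\z)\ge u_j\text{ for }j\ge3\}$. We call \eqref{cpop} \emph{stable} if there are $\lambda\in\R^{m-2}$ and $c>0$ such that
\begin{equation}\label{stable}
\Phi(u)\ge f_{\min}+\lambda^Tu-c\|u\|^2
\end{equation}
for $u$ near $0$. This condition comes from the theory of augmented Lagrangians \cite{Roc}. Since $\Phi$ is bounded below, we can enlarge $c$ so that \eqref{stable} holds for all $u$. Since $\Phi$ is nondecreasing, $\lambda\ge0$.

\begin{remark}
Stability is automatic for $m=2$, and it holds for generic right-hand sides. Indeed, $\Phi$ is semialgebraic, so it is finite and $C^2$ near almost every $b$ with $\Phi(b)<\infty$. For such $b$, the problem with constraints $g_j\ge b_j$, $j\ge3$, is stable by Taylor's formula. The same applies if equality constraints $h=0$ are perturbed to $h=s$, because $u\le s\le-u'$ implies $as-cs^2\ge a^+u+a^-u'-c(u^2+u'^2)$ for every $a\in\R$.
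\end{remark}

\subsection{Chordal graphs and matrix completion}
A graph is \emph{chordal} if it has no induced cycle of length four or more. A \emph{chordal extension} of a graph is any chordal graph on the same nodes that contains it. A Hermitian matrix is \emph{$G$-completable} if some PSD matrix agrees with it on the diagonal and on the edges of $G$.

\begin{theorem}[\cite{Grone}, Theorem 7]\label{grone}
For a chordal graph $G$, a Hermitian matrix is $G$-completable if and only if its principal submatrix on each clique of $G$ is PSD.
\end{theorem}

We call a rule for choosing extensions \emph{economical} if it leaves chordal graphs unchanged. Adding as few edges as possible is one such rule.

\section{Sparsity-adapted hierarchies with arbitrary chordal extensions}\label{conv}
\subsection{Term sparsity}\label{tssec}
We recall the construction of \cite[Section 3.2]{WM}. Fix $d\ge d_{\min}$ and put
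\[
\A=\supp(f)\cup\bigcup_{j=1}^m\supp(g_j),\qquad\CC^{(0)}=\A\cup\{(\be,\be):\be\in\N^n_d\}.
\]
For $k\ge1$ and $0\le j\le m$, let $F_j^{(k)}$ be the graph on $\N^n_{d-d_j}$ in which distinct nodes $\be,\ga$ are adjacent when $(\be,\ga)+\supp(g_j)$ meets $\CC^{(k-1)}$. Choose a chordal extension $G_j^{(k)}$ of $F_j^{(k)}$. Then let $\CC^{(k)}$ be the union of the sets $(\be,\ga)+\supp(g_j)$, over all $j$ and all nodes $\be,\ga$ that are equal or adjacent in $G_j^{(k)}$. Taking $j=0$ shows that $\CC^{(k-1)}\subseteq\CC^{(k)}$. The complex TSSOS hierarchy is
\begin{equation}\label{tssos}
(\mathrm{Q}^{\ts}_{d,k}):\quad\rho^{\ts}_{d,k}\coloneqq
\begin{cases}
\inf&L_\y(f)\\
\textrm{s.t.}&\M_{d-d_j}(g_j\y)\text{ is $G_j^{(k)}$-completable},\quad0\le j\le m,\\
&y_{\mathbf0,\mathbf0}=1.
\end{cases}
\end{equation}
Clearly $\rho^{\ts}_{d,k}\le\rho_d\le f_{\min}$. Unlike \cite{WM}, we require no compatibility between the extensions chosen for different graphs.

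\begin{theorem}\label{main}
Suppose that CPOP \eqref{cpop} satisfies the Sphere Assumption, and let $\theta$ be as in \eqref{loj}. There is a constant $C$ such that, for all $d\ge d_{\min}$, all $k\ge1$ and all choices of chordal extensions:
\begin{enumerate}
\item[(i)] $0\le f_{\min}-\rho^{\ts}_{d,k}\le C\min\{d,k\}^{-\min\{\theta,1/2\}}$;
\item[(ii)] $f_{\min}-\rho^{\ts}_{d,k}\le C/\min\{d,k\}$ if \eqref{cpop} is stable.
\end{enumerate}
\end{theorem}

The proof occupies the next two subsections, where the Sphere Assumption is in force. We first find edges that appear whatever extensions are chosen, and then show that these edges suffice. Constants, including those implicit in $O(\cdot)$, never depend on the orders $d,k,r$, on the extensions, or on the feasible point under consideration.

\subsection{The edges common to all extensions}
Let $\Lambda\subseteq\Z^n$ be the group generated by $W(g_1),\ldots,W(g_m)$. A \emph{weight set} is a set $D\subseteq\Z^n$ with $\mathbf0\in D$ and $D=-D=D+\Lambda$. The one that matters most is
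\[
D_f\coloneqq\Lambda+(\{\mathbf0\}\cup W(f)).
\]
It is in general much smaller than the group generated by all weights of the problem.

For a weight set $D$ and $r\ge d_{\min}$, a linear functional $L:\PP_r(D)\to\C$ is \emph{$(D,r)$-admissible} if it is real on Hermitian polynomials, $L(1)=1$, and
\[
L(\sigma g_j)\ge0\quad\text{for $0\le j\le m$ and every HSOS }\sigma\in\PP_{r-d_j}(D).
\]
For $D=\Z^n$, these are the feasible points of the dense relaxation of order $r$.

\begin{proposition}\label{comb}
There is a constant $c_0\ge1$ with the following property. If $r\ge d_{\min}$ and $\min\{d,k\}\ge c_0r$, then for every feasible point $\y$ of \eqref{tssos}, the restriction of $L_\y$ to $\PP_r(D_f)$ is $(D_f,r)$-admissible.
\end{proposition}
\begin{proof}
Write $\delta=d_{\min}$. Let $\tau(\be,\ga)\in\N\cup\{\infty\}$ be the least $k$ with $(\be,\ga)\in\CC^{(k)}$. For $u\in\Z^n$, put $\tau(u)=\tau(u^+,u^-)$. The construction gives
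\begin{equation}\label{move}
\tau((\be,\ga)+b)\le\tau((\be,\ga)+a)+1\quad\text{for }\be,\ga\in\N^n_{d-d_j},\ a,b\in\supp(g_j).
\end{equation}

\emph{Step 1: pairs of equal weight.} Every pair of weight $u$ has the form $(u^++\et,u^-+\et)$ with $\et\in\N^n$. The support of $g_1$ consists of $(\mathbf0,\mathbf0)$ and the pairs $(\e_i,\e_i)$. Applying \eqref{move} repeatedly, we get
\begin{equation}\label{shift}
\tau(u)-|\et|\le\tau(u^++\et,u^-+\et)\le\tau(u)+|\et|
\end{equation}
whenever the pair lies in $\N^n_d\times\N^n_d$.

\emph{Step 2: differences of weights.} Let $a=(a',a'')$ and $b=(b',b'')$ belong to $\supp(g_j)$, and suppose that $\|u\|_1+2\delta\le d$. Put $\be=u^++a''$ and $\ga=u^-+a'$; both lie in $\N^n_{d-d_j}$. The pair $(\be,\ga)+a$ has weight $u$, with $|\et|\le2\delta$. The pair $(\be,\ga)+b$ has weight $u+\wt(b)-\wt(a)$. For this pair $\et\le a'+a''+b'+b''$, because $u^+$ and $u^-$ have disjoint supports. So \eqref{move} and \eqref{shift} give
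\[
\tau(u+\wt(b)-\wt(a))\le\tau(u)+6\delta+1.
\]
Let $\Lambda_0\subseteq\Lambda$ be generated by all these differences $\wt(b)-\wt(a)$. Expanding in a fixed basis of $\Lambda_0$ shows that each $v\in\Lambda_0$ is a sum of $O(\|v\|_1)$ such differences. Hence there is $c_1$ such that
\begin{equation}\label{lattice}
\tau(u+v)\le\tau(u)+c_1\|v\|_1\quad\text{if }v\in\Lambda_0\text{ and }d\ge\|u\|_1+c_1\|v\|_1.
\end{equation}
As $W(g_j)=-W(g_j)$, we have $2\Lambda\subseteq\Lambda_0$. Thus $\Lambda_0$ has finite index in $\Lambda$.

\emph{Step 3: chords.} Call $u$ \emph{forced} if there is a constant $c(u)$ such that $\tau(u)\le c(u)$ for all $d\ge c(u)$ and all choices of extensions. By \eqref{shift}, $\mathbf0$ and all weights of $\A$ are forced. The set of forced vectors is symmetric, and by \eqref{lattice} it is invariant under translation by $\Lambda_0$.

We claim that $u+v$ is forced if $u$ is forced and $v\in W(g_j)$. If $v=\mathbf0$ or $u\in\{\mathbf0,v,-v\}$, this follows from the preceding remarks. Otherwise, fix $\al$ such that the four distinct points
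\[
\al,\quad\al+u,\quad\al+u+v,\quad\al+v
\]
lie in $\N^n$. By \eqref{shift}, there is a constant $k_1$ such that they form a cycle in $G_0^{(k_1)}$ for all $d\ge k_1$. This cycle has a chord, so $\CC^{(k_1)}$ contains $(\al+u+v,\al)$ or $(\al+u,\al+v)$. By \eqref{shift} again, $\min\{\tau(u+v),\tau(u-v)\}$ is bounded. Since $2v\in\Lambda_0$, inequality \eqref{lattice} bounds $\tau(u+v)$ in both cases, for $d$ above a constant. This proves the claim. It follows that every element of $D_f$ is forced.

\emph{Step 4: conclusion.} The set $D_f$ is a finite union of cosets of $\Lambda_0$. Fix a representative of each. By \eqref{lattice} and \eqref{shift}, there is $c_0$ such that $\CC^{(k-1)}$ contains every pair in $\N^n_r\times\N^n_r$ with weight in $D_f$, as soon as $\min\{d,k\}\ge c_0r$. Since $D_f+W(g_j)=D_f$, any distinct $\be,\ga\in\N^n_{r-d_j}$ with $\be-\ga\in D_f$ are then adjacent in $G_j^{(k)}$.

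Let $X$ be a PSD completion of $\M_{d-d_j}(g_j\y)$ with respect to $G_j^{(k)}$. For an HSOS $\sigma\in\PP_{r-d_j}(D_f)$ we obtain $L_\y(\sigma g_j)=\sum\sigma_{\be,\ga}X_{\be,\ga}$. This is nonnegative, as both matrices are PSD.
\end{proof}

\subsection{Error bounds for admissible functionals}
We start with the consequences of the sphere constraint.

\begin{lemma}\label{basic}
Let $L$ be $(D,r)$-admissible. Then $L(p)=0$ for every $p\in\PP_r(D)$ that vanishes on $S$. Moreover, $|L(p)|\le1$ for every monomial $p\in\PP_r(D)$.
\end{lemma}
\begin{proof}
The identity $4\z^\be\bar\z^\ga=\sum_{a^4=1}a|\z^\be+a\z^\ga|^2$ shows that $\PP_{r-1}(D)$ is spanned by its HSOS elements. Since $g_2=-g_1$, $L$ vanishes on $g_1\PP_{r-1}(D)$.

Suppose that $p$ vanishes on $S$. Its component of weight $u$ is a Fourier coefficient for the action of the torus $\mathbb T^n$ by coordinatewise multiplication, so it also vanishes on $S$. This component has the form $\z^{u^+}\bar\z^{u^-}q(|z_1|^2,\ldots,|z_n|^2)$. The polynomial $q$ vanishes on the open simplex, so it is divisible by $1-\sum_it_i$. Therefore $p\in g_1\PP_{r-1}(D)$.

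Finally, $0\le L(|\z^\be|^2)\le L(\|\z\|^{2|\be|})=1$. The bound for the other monomials follows from $L(|\z^\be+a\z^\ga|^2)\ge0$ for $|a|=1$.
\end{proof}

Fix an integer $\delta\ge d_{\min}$, on which constants may depend. Let $r\ge2\delta$ and $s=r-\delta$. Let $\mu$ be the uniform probability measure on $S$, and put $\langle\z,\w\rangle=\sum_iz_i\bar w_i$. For $\w\in S$ and a continuous function $h$ on $S$, define
\[
\kappa_\w(\z)=c_s(1+\langle\z,\w\rangle)^s,\qquad\BB h=\int h(\w)\,|\kappa_\w|^2\,d\mu(\w)\in\PP_s.
\]
Here $c_s>0$ is chosen so that $\BB1=1$ on $S$, which is possible by unitary invariance. The operator $\BB$ sends nonnegative functions to HSOS polynomials. It commutes with the unitary group, and in particular with $\mathbb T^n$. So $W(\BB p)\subseteq W(p)$ for every polynomial $p$.

For each fixed $a\in\N$, the following integral is independent of $\z\in S$, and
\begin{equation}\label{moments}
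\int|\kappa_\w(\z)|^2\,\|\z-\w\|^{2a}\,d\mu(\w)=O(r^{-a}).
\end{equation}
To see this, put $t=\|\z-\w\|$. Then $\Re\langle\z,\w\rangle=1-t^2/2$, and hence
\[
(1-t^2/4)^2\le|1+\langle\z,\w\rangle|^2/4\le1-t^2/4\le e^{-t^2/4}.
\]
A cap of radius $t\le2$ has measure comparable to $t^{2n-1}$. Integrating the lower bound over $t\le s^{-1/2}$ gives $4^sc_s^2=O(s^{n-1/2})$. The shell $i\le t\sqrt s<i+1$ therefore contributes $O(s^{-a}(i+1)^{2a+2n-1}e^{-i^2/4})$ to \eqref{moments}. It remains to sum over $i\in\N$.

\begin{lemma}\label{berezin}
Fix $p\in\PP_\delta(D)$. Every $(D,r)$-admissible $L$ satisfies $L(\BB p)=L(p)+O(1/r)$.
\end{lemma}
\begin{proof}
Let $\z\in S$. The vector $\int|\kappa_\w(\z)|^2\w\,d\mu(\w)$ is fixed by the unitary maps that fix $\z$, so it equals $a\z$ for some $a\in\C$. The distribution of $\langle\w,\z\rangle$ is invariant under conjugation, so $a$ is real. Hence $1-a=\frac12\int|\kappa_\w(\z)|^2\|\z-\w\|^2d\mu(\w)=O(1/r)$. Taylor's formula at $\z$ and \eqref{moments} now give $\sup_S|\BB p-p|=O(1/r)$.

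The space $L^2(S)$ is an orthogonal sum of pairwise inequivalent irreducible representations of the unitary group \cite[Chapter 12]{Rud}. So $\BB$ acts on each of them as a scalar, and it preserves the invariant subspace $\PP_\delta|_S$. Thus $\BB p-p$ agrees on $S$ with an element of $\PP_\delta$. The components of this element with weights outside $D$ vanish on $S$, so we may take it in $\PP_\delta(D)$.

The space $\PP_\delta(D)|_S$ is finite-dimensional, does not depend on $r$, and has a basis of monomials. By Lemma \ref{basic}, $L$ is well defined on it and is bounded by a constant times the supremum norm. The lemma follows.
\end{proof}

The next lemma concerns only the dense relaxation. It is a conditioning argument in the spirit of \cite{CKMR,BBFS}.

\begin{lemma}\label{round}
Let $L_0$ be $(\Z^n,r)$-admissible. Then $d\nu(\w)=L_0(|\kappa_\w|^2)\,d\mu(\w)$ is a probability measure, and there is a measurable map $\xi:S\to S$ such that, for each fixed $p\in\PP_\delta$,
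\begin{gather*}
\int\|\xi(\w)-\w\|^2d\nu=O(1/r),\qquad\int\omega(\xi(\w))\,d\nu=O(1/r),\\
L_0(p)=\int p(\xi(\w))\,d\nu+O(1/r).
\end{gather*}
\end{lemma}
\begin{proof}
The density of $\nu$ is nonnegative, and its integral is $L_0(\BB1)=1$ by Lemma \ref{basic}. It is a polynomial in $\w,\bar\w$, so it is positive almost everywhere on $S$. For such $\w$, define $L_\w(p)=L_0(|\kappa_\w|^2p)/L_0(|\kappa_\w|^2)$ on $\PP_\delta$. This functional is nonnegative on HSOS polynomials, and it satisfies $L_\w(g_j)\ge0$ and $L_\w(\|\z\|^2)=1$. By Lemma \ref{basic}, $\int L_\w(p)\,d\nu=L_0(p\,\BB1)=L_0(p)$.

For $0\le a\le\delta$, put
\[
e_a(\w)=L_\w(\|\z-\w\|^{2a}),\qquad\varepsilon(\w)=\sum_{0\le a,b\le\delta,\ a+b\ge2}\sqrt{e_a(\w)e_b(\w)}.
\]
Note that $e_1\le\varepsilon$. By \eqref{moments} and Lemma \ref{basic}, $\int e_a\,d\nu=O(r^{-a})$. So $\int\varepsilon\,d\nu=O(1/r)$ by the Cauchy--Schwarz inequality. The polynomial $\|\z-\w\|^{2|\be|}-|(\z-\w)^\be|^2$ is an HSOS, so the Cauchy--Schwarz inequality for $L_\w$ gives
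\begin{equation}\label{CS}
\bigl|L_\w\bigl((\z-\w)^\be(\bar\z-\bar\w)^\ga\bigr)\bigr|\le\sqrt{e_{|\be|}e_{|\ga|}}.
\end{equation}

Let $\zeta=(L_\w(z_i))_{i\in[n]}$. Cauchy--Schwarz also gives $\|\zeta\|\le1$ and $\|\zeta-\w\|^2\le e_1$. Put $\xi=\zeta/\|\zeta\|$, or $\xi=\w$ if $\zeta=0$. As $\xi$ is a nearest point of $S$ to $\zeta$,
\[
\|\xi-\w\|^2\le4e_1,\qquad\|\xi-\zeta\|=1-\|\zeta\|\le1-\Re\langle\zeta,\w\rangle=e_1/2.
\]
This proves the first estimate.

Let $\ell$ be the real-affine Taylor approximation of $p$ at $\w$. By \eqref{CS}, $L_\w(p)=\ell(\zeta)+O(\varepsilon)$. By the last display, $p(\xi)=\ell(\zeta)+O(e_1)$. Hence $L_\w(p)=p(\xi)+O(\varepsilon)$, and integration gives the third estimate. Taking $p=g_j$ and using $L_\w(g_j)\ge0$ gives $\omega(\xi)=O(\varepsilon)$, which proves the second.
\end{proof}

\begin{proposition}\label{analytic}
Let $D$ be a weight set containing $W(f)$. For large $r$, every $(D,r)$-admissible $L$ satisfies $L(f)\ge f_{\min}-O(r^{-\min\{\theta,1/2\}})$. If \eqref{cpop} is stable, then $L(f)\ge f_{\min}-O(1/r)$.
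\end{proposition}
\begin{proof}
The compact group $T=\{t\in\mathbb T^n:t^u=1\text{ for all }u\in\Lambda\}$ fixes every $g_j$, although it need not fix $f$. Let $\pi$ denote averaging over $T$. By Pontryagin duality, $\pi$ keeps exactly the terms with weight in $\Lambda$. It preserves HSOS polynomials, and $\pi(\sigma g_j)=\pi(\sigma)g_j$. So $L_0=L\circ\pi$ is $(\Z^n,r)$-admissible. Let $\nu$ and $\xi$ be given by Lemma \ref{round}.

Let $h$ be any continuous $T$-invariant function with $h\le f$ on $S$. Then $\BB h$ is $T$-invariant, and $\BB(f-h)$ is an HSOS with weights in $W(f)\cup\Lambda\subseteq D$. Therefore $L(\BB f)\ge L(\BB h)=L_0(\BB h)=\int h\,d\nu$. With Lemma \ref{berezin}, we obtain
\begin{equation}\label{key}
L(f)\ge\int h\,d\nu-O(1/r).
\end{equation}

For the first assertion, take $h(\z)=\min_{t\in T}f(t\z)$. This function is Lipschitz. Since $\omega$ is $T$-invariant, \eqref{loj} gives $h\ge f_{\min}-c\,\omega^\theta$. By Lemma \ref{round} and Jensen's inequality,
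\[
\int h\,d\nu\ge\int h(\xi)\,d\nu-O(r^{-1/2})\ge f_{\min}-O(r^{-\theta})-O(r^{-1/2}).
\]

Now suppose that \eqref{stable} holds for all $u$. Choose $M>0$ with $|g_j|\le M$ on $S$ for all $j$. Choose an integer $N\ge1$ with $N\lambda_j\ge cM$ whenever $\lambda_j>0$. Put
\[
p=\sum_{j\ge3}\lambda_jg_j(1-g_j/M)^{2N},\qquad h=f_{\min}+p-c\sum_{j\ge3}(g_j^-)^2,
\]
and take $\delta$ large enough that $p\in\PP_\delta$. The function $h$ is $T$-invariant.

We check that $h\le f$ on $S$. Fix $\z\in S$. For each $j\ge3$, write $a=g_j(\z)$ and $b=(1-a/M)^N$. It suffices to find $u_j\le a$ with
\[
\lambda_ju_j-cu_j^2\ge\lambda_jab^2-c(a^-)^2,
\]
for then $f(\z)\ge\Phi(u)\ge h(\z)$. If $a<0$, then $b\ge1$ and $u_j=a$ works. If $a\ge0$ and $\lambda_j=0$, take $u_j=0$. Otherwise take $u_j=ab$. In this case $1-b\ge N(a/M)b=Nu_j/M$, so the difference of the two sides is $u_j(\lambda_j(1-b)-cu_j)\ge0$.

On $S$ we have $p\ge-O(\omega)$. By Lemmas \ref{berezin} and \ref{round},
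\[
\int p\,d\nu=L_0(\BB p)=\int p(\xi)\,d\nu+O(1/r)\ge-O(1/r).
\]
Since $\omega$ is bounded and Lipschitz, $\omega(\w)^2=O(\omega(\xi)+\|\xi-\w\|^2)$. Hence $\int\omega^2d\nu=O(1/r)$. Thus $\int h\,d\nu\ge f_{\min}-O(1/r)$, and \eqref{key} finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $\min\{d,k\}$ exceeds a suitable constant, apply Propositions \ref{comb} and \ref{analytic} with $D=D_f$ and $r=\lfloor\min\{d,k\}/c_0\rfloor$.

For the remaining orders, a uniform lower bound on $\rho^{\ts}_{d,k}$ is enough. A feasible $\y$ has nonnegative diagonal entries, and $y_{\be,\be}=\sum_iy_{\be+\e_i,\be+\e_i}$ for $|\be|<d$. So these entries are at most $1$. Each off-diagonal pair in $\supp(f)$ is an edge of $G_0^{(k)}$, so the corresponding entry has modulus at most $1$. Thus $\rho^{\ts}_{d,k}\ge-\sum|f_{\be,\ga}|$.
\end{proof}

\subsection{Correlative-term sparsity}
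We turn to the CS-TSSOS hierarchy of \cite[Section 3.3]{WM}, at orders $d>d_{\min}$. Join two variables if they occur in the same term of $f$ or in the same constraint. Fix a chordal extension of this graph, with maximal cliques $I_1,\ldots,I_p$. They can be ordered so that, for $l>1$, the set $I_l\cap(I_1\cup\cdots\cup I_{l-1})$ lies in a single earlier clique. Fix a decomposition $f=\sum_lf_l$ by terms and a partition $[m]=\bigcup_lJ_l$, such that $f_l$ and the $g_j$ with $j\in J_l$ involve only the variables in $I_l$.

For each $l$ and each $j\in\{0\}\cup J_l$ there is now a graph, whose nodes are the exponents in $\N^n_{d-d_j}$ supported in $I_l$. These graphs are built as in Section \ref{tssec}, from sets $\CC^{(k)}$ shared by all cliques. The corresponding localizing submatrices are required to be completable. Denote the resulting bound by $\rho^{\csts}_{d,k}$. With maximal extensions it reaches the bound that uses correlative sparsity alone \cite[Theorem 3.12]{WM}. With small extensions, even a sphere constraint in each clique does not ensure convergence.

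\begin{example}
Write $t_i=|z_i|^2$ and consider
\[
\begin{cases}
\inf&(t_1-t_2)\Re z_0+(t_3-t_4)\Im z_0\\
\textrm{s.t.}&t_0=1,\quad t_0+t_1+t_2=2,\quad t_0+t_3+t_4=2,
\end{cases}
\]
with cliques $\{0,1,2\}$ and $\{0,3,4\}$. Here $f_{\min}=-\sqrt2$. Use an economical rule. The constraints have weight $\mathbf0$, so by induction all edges have weight $\pm\e_0$. Indeed, such edges form disjoint paths, which are chordal, so the rule never adds an edge.

On the first clique take the uniform measure on the points $(1,0,1)$ and $(-1,1,0)$. On the second take the uniform measure on $(\ii,0,1)$ and $(-\ii,1,0)$. The only shared moments used by the relaxation are those of $t_0^a$, $z_0t_0^a$ and $\bar z_0t_0^a$. Both measures give them the values $1,0,0$. So the two measures define a feasible point, and $\rho^{\csts}_{d,k}\le-2$ for all $d$ and $k$.
\end{example}

Let $U_l$ be the set of indices in $I_l$ that also belong to another clique. Let $\Lambda_l$ be the group generated by the sets $W(g_j)$, $j\in J_l$.

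\begin{theorem}\label{cs}
Suppose that \eqref{cpop} is feasible, that each group $J_l$ contains a constraint $\sum_{i\in I_l}|z_i|^2=R_l^2$ with $R_l>0$, and that $\e_i\in\Lambda_l$ for all $i\in U_l$. Then $\rho^{\csts}_{d,k}\to f_{\min}$ as $\min\{d,k\}\to\infty$, uniformly over all chordal extensions of the term sparsity graphs.
\end{theorem}

The last hypothesis can always be arranged: if $U_l\ne\emptyset$, add the redundant constraint $\sum_{i\in U_l}(R_l+\Re z_i)\ge0$ to the group $J_l$.

\begin{proof}
We split $f$ by the method of \cite{GNS}. Let $\epsilon>0$, let $\Omega\subset\C$ be the closed disc of radius $\max_lR_l$, and put $\omega_l=\max_{j\in J_l}g_j^-$. Start with $\varphi_1=f_1-f_{\min}+\epsilon$ and $\varphi_l=f_l$ for $l>1$. By compactness, $\sum_l(\varphi_l+M\omega_l)>0$ on $\Omega^n$ for some $M>0$.

Let $U=I_p\cap\bigcup_{l<p}I_l$, which lies in $I_{l'}$ for some $l'<p$. Let $\psi$ be the minimum of $\varphi_p+M\omega_p$ over the variables in $I_p\setminus U$, each ranging over $\Omega$. This is a continuous function of the variables in $U$, and $\psi+\sum_{l<p}(\varphi_l+M\omega_l)>0$. By the Stone--Weierstrass theorem, the same inequality holds with $\psi$ replaced by a Hermitian polynomial $q\le\psi$ in these variables. Replace $\varphi_p$ by $\varphi_p-q$ and $\varphi_{l'}$ by $\varphi_{l'}+q$. Then repeat with the first $p-1$ cliques.

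At the end, $f-f_{\min}+\epsilon=\sum_l\varphi_l$, and each $\varphi_l$ is nonnegative on the nonempty set defined by the constraints in $J_l$. Each $\varphi_l-f_l$ involves only the variables in $U_l$. By hypothesis, therefore, $W(\varphi_l)\subseteq D_l\coloneqq\Lambda_l+(\{\mathbf0\}\cup W(f_l))$.

The proof of Proposition \ref{comb} applies inside each clique, since additional elements of $\CC^{(k)}$ do not affect it. So a feasible $\y$ gives a $(D_l,r)$-admissible functional in the variables of $I_l$, with $r$ proportional to $\min\{d,k\}$. Proposition \ref{analytic}, applied with the objective $\varphi_l$, gives $L_\y(\varphi_l)\ge-\epsilon/p$ once $r$ is large. Summing over $l$, we get $L_\y(f)\ge f_{\min}-2\epsilon$. Finally, evaluation at a minimizer shows that $\rho^{\csts}_{d,k}\le f_{\min}$.
\end{proof}

\section{Optimality of the rates}\label{sharp}
In this section $t_i=|z_i|^2$.

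\subsection{The exponent $1/2$}
For $a\in\R^4$, put
\[
\ell_0(a)=a_1+a_2-a_3-a_4,\qquad\ell_1(a)=a_1-a_2,\qquad\ell_2(a)=a_3-a_4.
\]
With $t=(t_1,\ldots,t_4)$, consider the following problem in $z_0,\ldots,z_4$:
\begin{equation}\label{square}
\begin{cases}
\inf&\ell_0(t)+\Re\bigl(z_0(\ell_1(t)+\ii\ell_2(t))\bigr)\\
\textrm{s.t.}&t_0+t_1+t_2+t_3+t_4=2,\quad t_0=1,\\
&t_i-t_j\ge0,\quad i\in\{1,2\},\ j\in\{3,4\}.
\end{cases}
\end{equation}
It is modelled on a square inscribed in a disc, a standard example of a gap in the matrix cube relaxation \cite{BTN}.

\begin{theorem}\label{lower}
Problem \eqref{square} has $f_{\min}=0$ and satisfies \eqref{loj} with $\theta=1$. Its dense bounds satisfy $\rho_d\ge-O(1/d)$. With any economical rule,
\[
\rho^{\ts}_{d,k}\le-\frac1{2220\sqrt d}\qquad\text{for all }d\ge2,\ k\ge1.
\]
\end{theorem}
\begin{proof}
On the sphere we have $|z_0|\le1+\omega$ and $|\ell_1(t)|+|\ell_2(t)|\le2$. Also
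\[
\ell_0(t)-|\ell_1(t)|-|\ell_2(t)|=2\min\{t_1,t_2\}-2\max\{t_3,t_4\}\ge-2\omega.
\]
Hence $f\ge-4\omega$. Since $f=0$ when $t_0=1$ and $t_1=\cdots=t_4=1/4$, we get $f_{\min}=0$ and $\theta=1$. The dense estimate follows from Lemma \ref{round} with $p=f$.

As in the preceding example, every graph $G_j^{(k)}$ is a disjoint union of paths whose edges have weight $\pm\e_0$. We construct a feasible point with negative value.

\emph{Step 1: two auxiliary functions.} For $a\in\N^4$, put $A(a)=(110\sqrt d+\ell_0(a)/2)^+$. Let $B(a)\in\C$ be the point nearest to $\frac35(-\ell_1(a)+\ii\ell_2(a))$ in the closed disc of radius $A(a)/10$ about $0$. Abbreviate $A_i=A(a+\e_i)$ and $B_i=B(a+\e_i)$. We claim that
\begin{equation}\label{cone}
|B(a)|\le A(a),\qquad|B_i-B_j|\le A_i-A_j\le1\quad(i\in\{1,2\},\ j\in\{3,4\}).
\end{equation}
The first inequality is clear. Passing from $a+\e_j$ to $a+\e_i$ raises $\ell_0$ by $2$, and changes each of $\ell_1,\ell_2$ by $\pm1$. If $A_j=0$, then $B_j=0$ and $|B_i|\le A_i\le1$. If $A_j>0$, then $A_i-A_j=1$. Projection onto a disc is $1$-Lipschitz both in the point and in the radius, so $|B_i-B_j|\le\frac35\sqrt2+\frac1{10}<1$. This proves \eqref{cone}.

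\emph{Step 2: the functional.} Let $X_N$ be a sum of $N$ independent vectors, each uniform on $\{\e_1,\ldots,\e_4\}$. For $\be\in\N^4_d$ and $b\in\N$, define
\[
L(t_0^bt^\be)=4^{-|\be|}\,\E A(\be+X_{d-|\be|}),\qquad L(z_0t_0^bt^\be)=4^{-|\be|}\,\E B(\be+X_{d-|\be|}).
\]
Extend $L$ to weight $-\e_0$ by conjugation, and to all other weights by zero. These values do not depend on $b$. Conditioning on one summand of $X_{d-|\be|}$ shows that they are unchanged when the monomial is multiplied by $t_1+\cdots+t_4$, provided $|\be|<d$. So the localizing matrices of the equality constraints vanish.

For $g=1$ and for $g=t_i-t_j$, averaging \eqref{cone} shows that $|L(gz_0t_0^bt^\be)|\le L(gt_0^bt^\be)=L(gt_0^{b+1}t^\be)$. Thus the diagonal entries of the localizing matrix are nonnegative, and its $2\times2$ block on each edge is PSD. By Theorem \ref{grone}, the matrix is completable. Moreover, $110\sqrt d\le L(1)\le111\sqrt d$, because $\ell_0(X_d)$ has mean $0$ and variance $d$. Hence $L/L(1)$ is feasible for \eqref{tssos}.

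\emph{Step 3: its value.} We have $L(f)=\frac14\E\Delta(X_{d-1})$, where
\[
\Delta(a)=A_1+A_2-A_3-A_4+\Re\bigl(B_1-B_2+\ii(B_3-B_4)\bigr).
\]
By \eqref{cone} and the triangle inequality, $\Delta\le6$ everywhere.

Each of $\ell_0,\ell_1,\ell_2$, evaluated at $X_{d-1}$, has mean $0$ and variance at most $d$. By Chebyshev's inequality, all three have modulus at most $10\sqrt d$ with probability at least $0.97$. In that event, at each point $X_{d-1}+\e_i$ we have $A\ge100\sqrt d$ and $\frac35|{-\ell_1}+\ii\ell_2|\le10\sqrt d$. So neither the positive part nor the projection is active, and $\Delta=2-\frac65-\frac65=-\frac25$. Therefore
\[
L(f)\le\tfrac14(-0.4\cdot0.97+6\cdot0.03)<-\tfrac1{20}.
\]
Dividing by $L(1)\le111\sqrt d$ gives the result.
\end{proof}

For \eqref{square}, the sparse relaxations thus have blocks of size at most $2$. By Theorems \ref{main} and \ref{lower}, their error is $\Theta(d^{-1/2})$ for $k\ge d$.

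\subsection{Stable problems}
The next two problems have no constraint besides the unit sphere of $\C^2$, so they are stable. They show that Theorem \ref{main}(ii) is optimal in $d$ and in $k$ separately.

\begin{example}
Let $f=(t_1-t_2)^2$, so that $f_{\min}=0$. Let $d=2a$, and write $(a)_b=a(a-1)\cdots(a-b+1)$. Take $\y$ diagonal, with $y_{\be,\be}=(a)_{\beta_1}(a)_{\beta_2}/(d)_{|\be|}\ge0$. Then $\sum_iy_{\be+\e_i,\be+\e_i}=y_{\be,\be}$ for $|\be|<d$, so $\y$ is feasible for the dense relaxation. Thus $\rho^{\ts}_{d,k}\le L_\y(f)=-1/(d-1)$ for every $k$.
\end{example}

\begin{example}
Let $X=2\Re(z_1\bar z_2)$, $Y=2\Im(z_1\bar z_2)$, $Z=t_1-t_2$ and $f=1-X-YZ$. On $S$ we have $X^2+Y^2+Z^2=1$, so $f\ge(1-X^2)/2-YZ=(Y-Z)^2/2$. Hence $f_{\min}=0$, attained where $X=1$. Use any rule that does not join different connected components, for instance the maximal one. By induction, every edge of $G_j^{(k)}$ joins nodes of degree at most $k+1$.

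We use the moments of a squeezed spin state \cite{KU}. Put $N=k+2$. For $|\be|=|\ga|\le N$, let
\[
y_{\be,\ga}=2^{-|\be|}\,\E\exp\Bigl(\frac{\ii}{4N}\bigl[(\beta_1-\beta_2+\Sigma)^2-(\gamma_1-\gamma_2+\Sigma)^2\bigr]\Bigr),
\]
where $\Sigma$ is a sum of $N-|\be|$ independent uniform signs. Put $y_{\be,\be}=2^{-|\be|}$ for $|\be|>N$, and set the other entries to zero. The block of each degree is diagonal or an average of PSD rank-one matrices, so the moment matrix is PSD. The identity $y_{\be,\ga}=\sum_iy_{\be+\e_i,\ga+\e_i}$ holds on the diagonal and whenever $|\be|,|\ga|<N$. So $\y$ is feasible for \eqref{tssos}. With $\phi=1/N$, we find $L_\y(X)=\cos^{N-1}\phi$ and $L_\y(YZ)=\sin\phi\cos^{N-2}\phi$. Therefore, for every $d\ge2$,
\[
\rho^{\ts}_{d,k}\le1-(\cos\phi+\sin\phi)\cos^{N-2}\phi=-\frac1{2k}+O(k^{-2}).
\]
\end{example}

\subsection{Small {\L}ojasiewicz exponents}
No positive exponent independent of the problem can be used in Theorem \ref{main}(i).

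\begin{example}\label{small}
For an integer $q\ge2$, minimize $-t_3$ on the unit sphere of $\C^3$ subject to $g_3=-(t_1-t_2)^2-t_3^q\ge0$. Then $f_{\min}=0$, and \eqref{loj} holds with $\theta=1/q$. Put $\epsilon=1/(2d)$, $\zeta_3=\epsilon^{2/q}$ and $\zeta_1=\bar\zeta_2=(1-\zeta_3+\ii\epsilon)/2$. All constraints, viewed as polynomials in $t$, vanish at $\zeta$. For large $d$ we have $|\arg\zeta_1|\le1/d$, so $\Re\zeta^\be\ge0$ for $|\be|\le d$. The diagonal sequence $y_{\be,\be}=\Re\zeta^\be$ is thus feasible for the dense relaxation. It gives $\rho^{\ts}_{d,k}\le\rho_d\le-(2d)^{-2\theta}$.
\end{example}

\section{The real hierarchy}\label{realsec}
Let now $f,g_1,\ldots,g_m\in\R[x_1,\ldots,x_n]$. Put $g_0=1$, $d_j=\lceil\deg(g_j)/2\rceil$ and $d_{\min}=\max\{\lceil\deg(f)/2\rceil,d_1,\ldots,d_m\}$. We use the chordal-TSSOS hierarchy \cite{CTSSOS} in the form given in \cite[(1.1)--(1.3)]{BS}. This is the construction of Section \ref{tssec} with every pair $(\be,\ga)$ replaced by the sum $\be+\ga$. In particular, $\CC^{(0)}=\A\cup2\N^n_d$, and $\M_r(g\y)$ has entries $L_\y(g\x^{\be+\ga})$. Write $\varrho_d$ and $\varrho^{\ts}_{d,k}$ for the dense and sparse bounds.

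Parities now take the place of weights. They form a finite group, so the four-cycle argument of Proposition \ref{comb} gives an exact result. A related fact is that a finite connected vertex-transitive chordal graph is complete \cite[Corollary 2.2]{BS}.

\begin{theorem}\label{real}
Suppose that $g_1=R^2-\|\x\|^2$ with $R>0$. For every choice of chordal extensions, $\varrho^{\ts}_{d,k}=\varrho_d$ whenever
\[
d\ge\max\{n,d_{\min}\}\quad\text{and}\quad k\ge2d+(2n+1)\lceil\log_2n\rceil+1.
\]
\end{theorem}
\begin{proof}
Let $\hat\al\in\{0,1\}^n$ be the reduction of $\al$ modulo $2$, and let $\oplus$ be addition modulo $2$. Let $V$ be the span of $\{\hat\al:\al\in\A\}$ over $\Z_2$. Let $\tau(\al)$ be the least $k$ with $\al\in\CC^{(k)}$.

Each $\al\in\N^n_{2d-2}$ is a sum of two elements of $\N^n_{d-1}$. So if one of $\al$ and $\al+2\e_i$ lies in $\CC^{(k)}$, the constraint $g_1$ puts both in $\CC^{(k+1)}$. Consequently,
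\begin{equation}\label{parity}
\tau(\hat\al)-|\al|/2\le\tau(\al)\le\tau(\hat\al)+|\al|/2\quad\text{for }\al\in\N^n_{2d}.
\end{equation}
In particular, $\tau(\hat\al)\le d$ for $\al\in\A$.

Let $u,v\in\{0,1\}^n\cap\CC^{(k)}$ be distinct and nonzero. Since $d\ge n$, the points $\mathbf0,u,u\oplus v,v$ are four distinct nodes of $\N^n_d$. The sum of two cyclically consecutive ones has degree at most $2n$ and reduces to $u$ or $v$. By \eqref{parity}, they form a cycle in $G_0^{(k+n+1)}$. This cycle has a chord, and the endpoints of either chord have a sum that reduces to $u\oplus v$. By \eqref{parity} again, $\tau(u\oplus v)\le k+2n+1$. This bound is trivial if $u,v$ are equal or one of them is zero.

Every element of $V$ is a sum of at most $n$ generators. So $\lceil\log_2n\rceil$ repetitions give $\tau\le d+(2n+1)\lceil\log_2n\rceil$ on $V$. For $k$ as in the statement, \eqref{parity} shows that $\CC^{(k-1)}$ contains every $\al\in\N^n_{2d}$ with $\hat\al\in V$. Hence, in each $G_j^{(k)}$, the nodes whose reductions lie in a given coset of $V$ form a clique.

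We finish by setting the other moments to zero, as in \cite[Theorem 3.7]{WM}. Given a feasible point $\y$ of the sparse relaxation, put $y'_\al=y_\al$ if $\hat\al\in V$, and $y'_\al=0$ otherwise. Then $\M_{d-d_j}(g_j\y')$ is block diagonal. Its blocks are the submatrices of $\M_{d-d_j}(g_j\y)$ on the above cliques, which are PSD. So $\y'$ is feasible for the dense relaxation and has the same value as $\y$. This gives $\varrho^{\ts}_{d,k}\ge\varrho_d$, and the reverse inequality always holds.
\end{proof}

Under a ball constraint, the convergence theorem of \cite{Las} therefore holds for chordal-TSSOS with any chordal extensions, at sparse order $2d+O(n\log n)$. So does every convergence rate for the dense real hierarchy, including those announced in \cite{Opt}.

\section{Conclusions}\label{concl}
Under the sphere constraint used for the dense complex hierarchy, the choice of chordal extensions affects the speed of the TSSOS hierarchy but not its limit. The error is $O(1/\min\{d,k\})$ for stable problems. Without stability, small extensions can turn an error $O(1/d)$ into one of order $1/\sqrt d$. The exact rate for $\theta<1/2$ remains open: for $\theta=1/q$ with an integer $q\ge3$, Theorems \ref{main} and \ref{lower} and Example \ref{small} place the worst-case exponent between $\theta$ and $\min\{2\theta,1/2\}$.

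\begin{thebibliography}{99}
\bibitem{BT} M.~Bakonyi and D.~Timotin. Extensions of positive definite functions on amenable groups. arXiv:0808.1273, 2008.
\bibitem{BTN} A.~Ben-Tal and A.~Nemirovski. On tractable approximations of uncertain linear matrix inequalities affected by interval uncertainty. \emph{SIAM J. Optim.}, 12, 2002.
\bibitem{BBFS} M.~Berta, F.~Borderi, O.~Fawzi, and V.~B. Scholz. Semidefinite programming hierarchies for constrained bilinear optimization. \emph{Math. Program.}, 194, 2022.
\bibitem{Opt} A.~T. Blomenhofer, S.~Gribling, D.~Henrion, M.~Korda, P.~Kumar, V.~Magron, L.~Slot, L.~F. Vargas, and J.~Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.
\bibitem{BCR} J.~Bochnak, M.~Coste, and M.-F. Roy. \emph{Real Algebraic Geometry}. Springer, 1998.
\bibitem{BS} D.~Brosch and J.~Schmucker. Symmetric term sparsity. arXiv:2612.15291, 2026.
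\bibitem{CKMR} M.~Christandl, R.~K\"onig, G.~Mitchison, and R.~Renner. One-and-a-half quantum de Finetti theorems. \emph{Comm. Math. Phys.}, 273, 2007.
\bibitem{DP} J.~P. D'Angelo and M.~Putinar. Polynomial optimization on odd-dimensional spheres. In \emph{Emerging Applications of Algebraic Geometry}. Springer, 2009.
\bibitem{FF} K.~Fang and H.~Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. \emph{Math. Program.}, 190, 2021.
\bibitem{FSP} H.~Fawzi, J.~Saunderson, and P.~A. Parrilo. Sparse sum-of-squares certificates on finite abelian groups. arXiv:1503.01207, 2015.
\bibitem{GNS} D.~Grimm, T.~Netzer, and M.~Schweighofer. A note on the representation of positive polynomials with structured sparsity. \emph{Arch. Math.}, 89, 2007.
\bibitem{Grone} R.~Grone, C.~R. Johnson, E.~M. S\'a, and H.~Wolkowicz. Positive definite completions of partial Hermitian matrices. \emph{Linear Algebra Appl.}, 58, 1984.
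\bibitem{JM} C.~Josz and D.~K. Molzahn. Lasserre hierarchy for large scale polynomial optimization in real and complex variables. \emph{SIAM J. Optim.}, 28, 2018.
\bibitem{KU} M.~Kitagawa and M.~Ueda. Squeezed spin states. \emph{Phys. Rev. A}, 47, 1993.
\bibitem{Las} J.~B. Lasserre. Global optimization with polynomials and the problem of moments. \emph{SIAM J. Optim.}, 11, 2001.
\bibitem{Roc} R.~T. Rockafellar. Augmented Lagrange multiplier functions and duality in nonconvex programming. \emph{SIAM J. Control}, 12, 1974.
\bibitem{Rud} W.~Rudin. \emph{Function Theory in the Unit Ball of $\C^n$}. Springer, 1980.
\bibitem{WM} J.~Wang and V.~Magron. Exploiting sparsity in complex polynomial optimization. \emph{J. Optim. Theory Appl.}, 192, 2022. Theorem numbers refer to the arXiv version.
\bibitem{CTSSOS} J.~Wang, V.~Magron, and J.~B. Lasserre. Chordal-TSSOS: a moment-SOS hierarchy that exploits term sparsity with chordal extension. \emph{SIAM J. Optim.}, 31, 2021.
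\bibitem{TSSOS} J.~Wang, V.~Magron, and J.~B. Lasserre. TSSOS: a moment-SOS hierarchy that exploits term sparsity. \emph{SIAM J. Optim.}, 31, 2021.
\bibitem{ZF} Y.~Zheng and G.~Fantuzzi. Sum-of-squares chordal decomposition of polynomial matrix inequalities. arXiv:2007.11410, 2020.
\end{thebibliography}
\end{document}
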